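# Optimal dividends for light-tailed multivariate risk models at small discount rates: a single reserve under simultaneous ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study de Finetti's problem for an insurance company with $n$ branches and arbitrarily dependent compound Poisson claims, under the net profit condition and a Cramér condition. Ruin is the exit from a closed monotone solvency set containing the origin. For fixed initial capital, and as the discount rate $q$ tends to zero, we determine the optimal value up to a bounded error and give a strategy with bounded loss. The optimal reserve is, up to a bounded error, the least total capital that brings the ruin probability of the uncontrolled process down to $q^2$. For simultaneous ruin of all branches we prove that every strategy with bounded loss keeps, on discounted time average, all but a bounded amount of this reserve in one branch at a time. This holds even for independent and identical branches, and it can fail for heavy-tailed claims. For a well-capitalized company we also find the loss of the bang strategies of Strietzel and Heinrich up to a bounded error.

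## 1. Introduction

An insurer that distributes its surplus weighs two losses against each other. Retained capital reaches the shareholders late, while distributed capital no longer protects future profits. A company with several branches must also decide where the retained capital should sit.

For one branch the problem goes back to de Finetti [10]. Gerber [12] proved that band strategies are optimal in the Cramér–Lundberg model, and conditions under which one barrier suffices are given in [3, 15]. For light-tailed claims and a small discount rate $q$, the best barrier lies near $(2/R)\log(1/q)$, where $R$ is the adjustment coefficient. This can be read off from the approximations in [13].

Much less is known about the multivariate model

$$\mathbf X(t)=\mathbf x+\mathbf ct-\mathbf S(t),\qquad t\ge0, \tag{1}$$

where $\mathbf S$ is a compound Poisson process with rate $\lambda$ and generic jump $\mathbf U\in[0,\infty)^n$. Azcue, Muler and Palmowski [6] treat two branches that share each claim proportionally, the *degenerate model*, until the first branch is ruined. They characterize the value as a viscosity solution and solve the case of equal safety loadings. Related characterizations and numerical schemes appear in [1, 5], and explicit solutions exist for diffusion models with capital transfers [7, 14]. A separate literature allocates capital under a constraint on ruin probabilities, without dividends; see, e.g., [11].

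Our starting point is the work of Strietzel and Heinrich [17] on the degenerate model with *simultaneous ruin*, where business continues until both branches are negative at once. They propose *bang strategies*: one branch holds a reserve and the other pays out all it can. They prove optimality when the branch with the higher loading carries the smaller share of the claims and starts with more capital per share. Their proof compares paths and relies on the proportional sharing of claims. The idea that one reserve is enough makes sense in every model, however, and we ask whether it is true in general.

We answer this for light-tailed claims and small $q$, assuming that every branch has a positive drift. Let $\mu$ be the total drift and $\psi$ the ruin probability without dividends, and put

$$A(q):=\min\{a_1+\dots+a_n:\ \mathbf a\ge\mathbf 0,\ \psi(\mathbf a)\le q^2\}. \tag{2}$$

For any closed monotone solvency set containing the origin and any fixed solvent $\mathbf x$, we show that the optimal value is

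$$V(\mathbf x)=(1-\psi(\mathbf x))\Big(\frac\mu q-A(q)\Big)+O(1),\qquad q\downarrow0. \tag{3}$$

Up to a bounded error, the $n$-dimensional control problem thus reduces to a static allocation problem. We are not aware of an earlier result of this kind for $n\ge2$.

For simultaneous ruin we then solve (2) up to a bounded error, and show that all strategies with bounded loss concentrate the reserve in one branch. The other branches may still matter, because they can suspend their dividends while the reserve is depleted. Bang strategies give up this protection, and we compute what that costs.

Section 2 fixes the setting, and Section 3 proves (3). Simultaneous ruin is treated in Section 4 and bang strategies in Section 5. Section 6 contains examples, including a heavy-tailed one in which one reserve is not enough.

## 2. Preliminaries

Vectors are set in bold, and inequalities between them are componentwise. We write $|\mathbf y|=\sum_i|y_i|$ and $\langle\mathbf y\rangle=\sum_iy_i$. The positive and negative parts of $\mathbf y$ are $\mathbf y^\pm$, the unit vectors are $\mathbf e_i$, and $\mathbf 1=(1,\dots,1)$. Set $\boldsymbol\xi(t):=\mathbf S(t)-\mathbf ct$ and

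$$\kappa(\boldsymbol\theta):=\log\mathbb Ee^{\boldsymbol\theta\cdot\boldsymbol\xi(1)}=\lambda(\mathbb Ee^{\boldsymbol\theta\cdot\mathbf U}-1)-\boldsymbol\theta\cdot\mathbf c,\qquad K:=\{\boldsymbol\theta\ge\mathbf 0:\kappa(\boldsymbol\theta)\le0\}.$$

Unless stated otherwise, we assume:

**(A1)** $\mathbb P(U_i>0)>0$ and $\mu_i:=c_i-\lambda\mathbb EU_i>0$ for all $i$. We put $\mu:=\sum_i\mu_i$.

**(A2)** $\kappa$ is finite in a neighborhood of $K$.

The Cramér condition (A2) holds whenever the moment generating function of $\mathbf U$ has an open domain. The law of $\mathbf U$ may be discrete or concentrated on a subspace.

The set $K$ is convex and closed. It is bounded, since $\kappa(\boldsymbol\theta)\ge\lambda(\mathbb Ee^{\theta_iU_i}-1)-|\mathbf c|\theta_i$ when $\theta_i$ is the largest coordinate of $\boldsymbol\theta\ge\mathbf 0$. The adjustment coefficient of branch $i$ is $R_i:=\max\{r:r\mathbf e_i\in K\}>0$. The estimates of Cramér and Lundberg [2] give, for some constant $C$,

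$$C^{-1}e^{-R_iu}\le\mathbb P\big(\sup\nolimits_t\xi_i(t)>u\big)\le e^{-R_iu},\qquad u\ge0. \tag{4}$$

**Definition 2.1.** A *solvency set* is a closed set $\mathcal S\subset\mathbb R^n$ with $\mathbf 0\in\mathcal S$ and $\mathcal S+[0,\infty)^n\subset\mathcal S$.

**Definition 2.2.** A dividend strategy is an adapted, left-continuous, componentwise non-decreasing process $\mathbf L$ with $\mathbf L(0)=\mathbf 0$. Its controlled surplus is $\mathbf X^{\mathbf L}:=\mathbf X-\mathbf L$. It is *admissible* if $X_i^{\mathbf L}(t+)\ge0$ for $\mathrm dL_i$-almost all $t$ and all $i$.

We use the usual augmentation of the filtration of $\mathbf X$ and consider only admissible strategies. Let $\tau^{\mathbf L}:=\inf\{t\ge0:\mathbf X^{\mathbf L}(t)\notin\mathcal S\}$ and

$$V^{\mathbf L}(\mathbf x):=\mathbb E_{\mathbf x}\int_{[0,\tau^{\mathbf L})}e^{-qt}\,\mathrm d\langle\mathbf L(t)\rangle,\qquad V(\mathbf x):=\sup_{\mathbf L}V^{\mathbf L}(\mathbf x).$$

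The *loss* of $\mathbf L$ is $\Delta^{\mathbf L}:=V(\mathbf x)-V^{\mathbf L}(\mathbf x)$.

Let $\tau^0$ be the ruin time without dividends and $\psi(\mathbf x):=\mathbb P_{\mathbf x}(\tau^0<\infty)$. The function $\psi$ is non-increasing and equals one outside $\mathcal S$. It is lower semicontinuous because $\mathcal S$ is closed. Together with (4), this shows that the minimum $A=A(q)$ in (2) is attained and that $A\le C\log(1/q)$ for $q\le1/2$.

We describe a strategy by its discounted occupation measure and by the discounted probability of a ruin that would not have occurred without dividends:

$$\pi^{\mathbf L}[g(\mathbf y)]:=q\,\mathbb E_{\mathbf x}\int_0^{\tau^{\mathbf L}}e^{-qt}g(\mathbf X^{\mathbf L}(t))\,\mathrm dt,\qquad\varepsilon^{\mathbf L}:=\mathbb E_{\mathbf x}\big[e^{-q\tau^{\mathbf L}};\tau^0=\infty\big].$$

The total mass is $\pi^{\mathbf L}[1]=1-\mathbb E_{\mathbf x}e^{-q\tau^{\mathbf L}}\ge1-\psi(\mathbf x)-\varepsilon^{\mathbf L}$. In proofs we often drop the superscript $\mathbf L$ from $\tau$, $\pi$ and $\varepsilon$.

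Throughout, $q\in(0,1/2]$ and a number $M\ge0$ is fixed. **Constants $C$ and terms $O(1)$ depend only on $M$, $\mathbf c$, $\lambda$ and the law of $\mathbf U$, and never on $q$, $\mathbf x$, $\mathbf L$ or $\mathcal S$.** Further dependence is shown by a subscript.

The next two bounds need only (A1) and $\mathbb E|\mathbf U|^3<\infty$. By the Pollaczek–Khinchine formula, $\Xi_i:=\sup_t(\xi_i(t)+\mu_it/2)$ is square integrable. For $r\ge0$, the random time $\Lambda_r:=\max_i2(\Xi_i+r)/\mu_i$ therefore satisfies

$$\boldsymbol\xi(t)\le-r\mathbf 1\ \text{ for }t\ge\Lambda_r,\qquad\mathbb E\Lambda_r^2\le C(1+r)^2. \tag{5}$$

In particular, if $|\mathbf x^-|\le M$, then $\tau^0\le\Lambda_M$ on $\{\tau^0<\infty\}$.

Next, admissibility implies $L_i(t)\le\sup_{s\le t}X_i(s)^+$. The drawdown $Z_i(t):=\sup_{s\le t}X_i(s)-X_i(t)$ is stochastically smaller than $\Xi_i$, by time reversal, and it increases only through claims. Hence

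$$|\mathbf X^{\mathbf L}(t)^-|\le|\mathbf x^-|+|\mathbf Z(t)|,\qquad\sup_{k\ge0}\ \mathbb E\sup_{k\le t\le k+1}|\mathbf Z(t)|^2\le C. \tag{6}$$

Finally, let $I(\mathbf u):=\max_{\boldsymbol\theta\in K}\boldsymbol\theta\cdot\mathbf u$. If $\kappa(\boldsymbol\theta)=0$, let $\mathbb P^{\boldsymbol\theta}$ be the measure with density process $e^{\boldsymbol\theta\cdot\boldsymbol\xi(t)}$. The following is a standard large deviation bound, cf. [9].

**Lemma 2.3.**

(i) *Let $\mathbf 0\ne\mathbf a\ge\mathbf 0$, and let $\boldsymbol\theta\in K$ satisfy $\boldsymbol\theta\cdot\mathbf a=I(\mathbf a)$. Then $\kappa(\boldsymbol\theta)=0$, and there is $r>0$ with $r\nabla\kappa(\boldsymbol\theta)\ge\mathbf a$, with equality in each coordinate $j$ for which $\theta_j>0$.*

(ii) *For $\delta>0$ and $\mathbf u\ge\mathbf 0$ there is $0<t\le C_\delta(1+|\mathbf u|)$ such that $\mathbb P(\boldsymbol\xi(t)\ge\mathbf u)\ge C_\delta^{-1}e^{-I(\mathbf u)-\delta|\mathbf u|}$.*

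*Proof.* Part (i) states the Kuhn–Tucker conditions. They apply because $\kappa<0$ at small positive vectors, and the multiplier $r$ is nonzero because $\mathbf a\not\le\mathbf 0$.

For (ii), take $\mathbf a,\boldsymbol\theta,r$ as in (i) and $\eta>0$. Under $\mathbb P^{\boldsymbol\theta}$ we have $\boldsymbol\xi(rs)/s\to r\nabla\kappa(\boldsymbol\theta)$, and $\boldsymbol\theta\cdot r\nabla\kappa(\boldsymbol\theta)=I(\mathbf a)$. So for large $s$,

$$\mathbb P\big(\boldsymbol\xi(rs)\ge s(\mathbf a-\eta\mathbf 1)\big)\ge\tfrac12e^{-s(I(\mathbf a)+\eta)}.$$

Choose $s=|\mathbf u|$ and $\mathbf a\in\eta\mathbb Z^n$ with $\eta\mathbf 1\le\mathbf a-\mathbf u/s\le2\eta\mathbf 1$. Only finitely many $\mathbf a$ occur, and $sI(\mathbf a)\le I(\mathbf u)+2\eta sI(\mathbf 1)$. With $\eta$ small, this proves (ii) for large $|\mathbf u|$. The remaining $\mathbf u$ are dominated by one fixed large vector. ∎

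## 3. The optimal value function

For $\mathbf a\ge\mathbf 0$ let $\mathbf L^{\mathbf a}$ be the following strategy. At each integer time at which the surplus is at least $\mathbf a$ in *every* coordinate, it is paid down to $\mathbf a$. Nothing is paid otherwise.

We consider both bounded initial capital and well-capitalized companies:

$$\mathbf x\in\mathcal S\text{ and }|\mathbf x|\le M,\qquad\text{or}\qquad\mathbf x\ge A(q)\mathbf 1. \tag{7}$$

**Theorem 3.1.** *Assume (A1) and (A2). For every solvency set, every $q\in(0,1/2]$ and every $\mathbf x$ satisfying (7),*

$$\Big|V(\mathbf x)-\langle\mathbf x\rangle-(1-\psi(\mathbf x))\Big(\frac\mu q-A(q)\Big)\Big|\le C. \tag{8}$$

*If $\mathbf a$ is a minimizer in (2), then $\mathbf L^{\mathbf a}$ has loss at most $C$. Conversely, every admissible $\mathbf L$ satisfies*

$$\pi^{\mathbf L}\Big[\big||\mathbf y^+|-A(q)\big|\Big]+\frac{\varepsilon^{\mathbf L}}q\le C(1+\Delta^{\mathbf L}). \tag{9}$$

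The level $q^2$ has a simple interpretation. A unit of capital retained forever costs one unit. A ruin rate $r$ endangers a value of order $1/q$ over a horizon of order $1/q$, so it costs about $r/q^2$. The difficulty is to show that no strategy can keep its ruin rate much below the ultimate ruin probability of the states it visits.

The proof uses four lemmas. The first two do not need light tails.

**Lemma 3.2.** *Assume only (A1) and $\mathbb E|\mathbf U|^3<\infty$. Let $\mathbf a\ge\mathbf 0$ and $\psi(\mathbf a)\le Bq^2$. Then*

$$V^{\mathbf L^{\mathbf a}}(\mathbf x)\ge\begin{cases}\langle\mathbf x\rangle+\mu/q-|\mathbf a|-C_B,&\mathbf x\ge\mathbf a,\\ (1-\psi(\mathbf x))(\mu/q-|\mathbf a|)-C_B(1+q|\mathbf a|^2),&\mathbf x\in\mathcal S,\ |\mathbf x|\le M.\end{cases}$$

*Proof.* Let $\sigma$ be the first integer $k\ge1$ with $\boldsymbol\xi(k)\le\mathbf 0$, and let $H:=-\langle\boldsymbol\xi(\sigma)\rangle\in[0,|\mathbf c|\sigma]$. By (5), $\mathbb E\sigma^2<\infty$, and Wald's identity gives $\mathbb EH=\mu\mathbb E\sigma$. By the Cauchy–Schwarz inequality, $\mathbb E_{\mathbf a}[H;\tau^0\le\sigma]\le C_Bq$. Regeneration at $\sigma$ now yields

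$$v:=V^{\mathbf L^{\mathbf a}}(\mathbf a)=\frac{\mathbb E_{\mathbf a}[e^{-q\sigma}H;\sigma<\tau^0]}{1-\mathbb E_{\mathbf a}[e^{-q\sigma};\sigma<\tau^0]}\ge\frac{\mu\mathbb E\sigma-C_Bq}{q\mathbb E\sigma+Bq^2}\ge\frac\mu q-C_B.$$

This proves the first case.

In the second case let $\sigma_0$ be the first integer $k\ge0$ with $\mathbf X(k)\ge\mathbf a$. By (5), $\mathbb E\sigma_0^2\le C(1+|\mathbf a|)^2$. The payment at $\sigma_0$ is $H_0:=\langle\mathbf X(\sigma_0)\rangle-|\mathbf a|\in[0,M+|\mathbf c|\sigma_0]$. With the martingale $N(t):=-\langle\boldsymbol\xi(t)\rangle-\mu t\le|\mathbf c|t$, we have

$$e^{-q\sigma_0}(H_0+v)\ge(1-q\sigma_0)\Big(H_0+\frac\mu q\Big)-C_B=\frac\mu q-|\mathbf a|+\langle\mathbf x\rangle+N(\sigma_0)-q\sigma_0H_0-C_B.$$

Take expectations over $\{\sigma_0<\tau^0\}$. The probability of this event lies between $1-\psi(\mathbf x)$ and $1-\psi(\mathbf x)+Bq^2$. Moreover $q\,\mathbb E[\sigma_0H_0]\le C(1+q|\mathbf a|^2)$, and optional stopping gives

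$$\mathbb E[N(\sigma_0);\sigma_0<\tau^0]=-\mathbb E[N(\tau^0);\tau^0\le\sigma_0]\ge-|\mathbf c|\,\mathbb E\Lambda_M.$$

The second case follows. ∎

**Lemma 3.3.** *Assume only (A1) and $\mathbb E|\mathbf U|^3<\infty$. For $\mathbf x\in\mathcal S$ with $|\mathbf x^-|\le M$ and every admissible $\mathbf L$,*

$$V^{\mathbf L}(\mathbf x)\le\langle\mathbf x\rangle+(1-\psi(\mathbf x))\frac\mu q-\frac\mu{2q}\varepsilon^{\mathbf L}-\pi^{\mathbf L}\big[|\mathbf y^+|\big]+C.$$

*Proof.* Integration by parts and compensation of the claims give

$$V^{\mathbf L}(\mathbf x)=\langle\mathbf x\rangle+\frac\mu q\big(1-\mathbb Ee^{-q\tau}\big)-\pi[\langle\mathbf y\rangle]-\mathbb E\big[e^{-q\tau}\langle\mathbf X^{\mathbf L}(\tau)\rangle;\tau<\infty\big].$$

Since $\tau\le\tau^0$, we have $\mathbb Ee^{-q\tau}\ge\mathbb Ee^{-q\tau^0}+\varepsilon\ge\psi(\mathbf x)-q\mathbb E\Lambda_M+\varepsilon$. By (6), $\pi[\langle\mathbf y\rangle]\ge\pi[|\mathbf y^+|]-C$, and the last term contributes at most $M+\mathbb E[e^{-q\tau}|\mathbf Z(\tau)|;\tau<\infty]$.

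On $\{\tau^0<\infty\}$ we have $|\mathbf Z(\tau)|\le|\mathbf S(\Lambda_M)|\le|\mathbf c|\Lambda_M$. On $\{\tau^0=\infty\}$ we use $z\le\frac\mu{2q}+\frac q{2\mu}z^2$ together with

$$\mathbb E\big[e^{-q\tau}|\mathbf Z(\tau)|^2;\tau<\infty\big]\le\sum_{k\ge0}e^{-qk}\,\mathbb E\sup_{k\le t\le k+1}|\mathbf Z(t)|^2\le\frac Cq.$$

The last term thus contributes at most $C+\mu\varepsilon/(2q)$. ∎

The next lemma says that a fixed amount of extra capital divides the ruin probability by four, whatever the state and the solvency set.

**Lemma 3.4.** *There is $h>0$, not depending on $\mathcal S$, such that $\psi(\mathbf y+h\mathbf c)\le\psi(\mathbf y)/4$ for all $\mathbf y\in\mathcal S$.*

*Proof.* Start the uncontrolled process at $\mathbf y$. It can leave $\mathcal S$ only through a claim, and we first show that this claim is rarely large. For $\mathbf u\ge\mathbf 0$ put

$$g(\mathbf u):=\mathbb E_{\mathbf y}\int_0^{\tau^0}\mathbb 1\{\mathbf X(s)-\mathbf u\notin\mathcal S\}\,\mathrm ds.$$

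If $\mathbf X(s)-\mathbf u\notin\mathcal S$ and $\boldsymbol\xi(s+t)-\boldsymbol\xi(s)\ge\mathbf u$, then $\mathbf X(s+t)\notin\mathcal S$. By independence of increments,

$$g(\mathbf u)\,\mathbb P(\boldsymbol\xi(t)\ge\mathbf u)\le\int_0^\infty\mathbb P_{\mathbf y}(s<\tau^0\le s+t)\,\mathrm ds\le t\,\psi(\mathbf y).$$

Lemma 2.3(ii) gives $g(\mathbf u)\le w(\mathbf u)\psi(\mathbf y)$, where $w(\mathbf u):=C_\delta(1+|\mathbf u|)e^{I(\mathbf u)+\delta|\mathbf u|}$.

Choose finitely many $\boldsymbol\theta^l\in K$ such that every $\boldsymbol\theta\in K$ lies below some $\boldsymbol\theta^l+\delta\mathbf 1$. Then $w(\mathbf u)\le C_\delta\sum_le^{(\boldsymbol\theta^l+3\delta\mathbf 1)\cdot\mathbf u}$. By (A2) and compactness of $K$, we can fix $\delta$ so small that $\mathbb Ew(\mathbf U)<\infty$. For a large $k$, not depending on $\mathbf y$ or $\mathcal S$, the compensation formula then gives

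$$\mathbb P_{\mathbf y}\big(\tau^0<\infty,\ |\mathbf X(\tau^0)-\mathbf X(\tau^0-)|>k\big)=\lambda\,\mathbb E[g(\mathbf U);|\mathbf U|>k]\le\psi(\mathbf y)/8.$$

By (4), there is $b$ with $\psi(\mathbf z+b\mathbf 1)\le\sum_ie^{-R_ib}\le1/8$ for all $\mathbf z\in\mathcal S$. Choose $h$ with $h\mathbf c\ge(k+b)\mathbf 1$. The process $\mathbf X+h\mathbf c$ cannot be ruined before $\tau^0$, so

$$\psi(\mathbf y+h\mathbf c)=\mathbb E_{\mathbf y}\big[\psi(\mathbf X(\tau^0)+h\mathbf c);\tau^0<\infty\big].$$

If the claim at $\tau^0$ has size at most $k$, the integrand is at most $1/8$, because $\mathbf X(\tau^0-)\in\mathcal S$. Larger claims contribute at most $\psi(\mathbf y)/8$. ∎

We now turn this property of the uncontrolled process into a constraint on all strategies.

**Lemma 3.5.** *For $\mathbf x\in\mathcal S$, every admissible $\mathbf L$ and every $\eta>0$,*

$$\pi^{\mathbf L}\big[\sqrt{\psi(\mathbf y)}\,\big]\le C(q+\varepsilon^{\mathbf L}), \tag{10}$$

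$$\pi^{\mathbf L}\big[(A-|\mathbf y^+|)^+\big]\le C_\eta+\eta\,\varepsilon^{\mathbf L}/q. \tag{11}$$

*Proof.* Take $h$ from Lemma 3.4, fix $s\in[0,h)$, and put $t_k:=s+kh$, $\beta:=e^{-qh}$ and $p:=e^{-\lambda h}$. Let $P_k:=\psi(\mathbf X^{\mathbf L}(t_k))$ if $t_k<\tau$, and $P_k:=1$ otherwise.

On $\{t_k<\tau\}$, let $\widetilde P_{k+1}$ be the value that $P_{k+1}$ would take if nothing were paid from time $t_k$ on. Elsewhere let $\widetilde P_{k+1}:=1$. Monotonicity and the Markov property give

$$D_{k+1}:=P_{k+1}-\widetilde P_{k+1}\ge0,\qquad\mathbb E[\widetilde P_{k+1}\mid\mathcal F_{t_k}]=P_k,\qquad\mathbb EP_0\ge\psi(\mathbf x).$$

With probability $p$ no claim arrives in $(t_k,t_{k+1}]$. On $\{t_k<\tau\}$ this forces $\widetilde P_{k+1}\le P_k/4$, by Lemma 3.4. Apply the identity $2\sqrt r=1+r-(1-\sqrt r)^2$ to $r=\widetilde P_{k+1}/P_k$, the case $P_k=0$ being trivial. It yields

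$$\mathbb E\big[\widetilde P_{k+1}^{1/2}\mid\mathcal F_{t_k}\big]\le(1-p/8)P_k^{1/2}\qquad\text{on }\{t_k<\tau\}.$$

Let $Q_k:=P_k^{1/2}\,\mathbb 1\{t_k<\tau\}$ and $\alpha:=p/(16h)$. The square root is subadditive, and $\sqrt D\le\alpha D/q+q/(4\alpha)$. Therefore

$$\mathbb EQ_{k+1}\le(1-p/8)\,\mathbb EQ_k+\frac\alpha q\,\mathbb ED_{k+1}+\frac q{4\alpha}.$$

Multiply by $\beta^{k+1}$ and sum. For the finite quantity $\Sigma:=\sum_{k\ge0}\beta^k\,\mathbb EQ_k$ we obtain

$$\frac p8\,\Sigma\le1+\frac1{4\alpha h}+\frac\alpha q\sum_{k\ge1}\beta^k\,\mathbb ED_k. \tag{12}$$

On the other hand, $\mathbb ED_k=\mathbb EP_k-\mathbb EP_{k-1}$ and

$$\mathbb EP_k-\mathbb EP_0\le\mathbb P(\tau\le t_k)+\mathbb EQ_k-\psi(\mathbf x)\le\mathbb P(\tau\le t_k,\ \tau^0=\infty)+\mathbb EQ_k.$$

Since $(1-\beta)\sum_k\beta^k\mathbb 1\{\tau\le t_k\}\le e^{qh}e^{-q\tau}$, summation by parts gives

$$\sum_{k\ge1}\beta^k\,\mathbb ED_k=(1-\beta)\sum_{k\ge0}\beta^k(\mathbb EP_k-\mathbb EP_0)\le e^{qh}\varepsilon+qh\,\Sigma.$$

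Insert this in (12). As $\alpha h=p/16$, we get $\Sigma\le C(1+\varepsilon/q)$. Integration over $s\in[0,h)$ proves (10).

For $\mathbf y\in\mathcal S$, Lemma 3.4 gives $\psi(\mathbf y^++kh\mathbf c)\le4^{-k}\psi(\mathbf y)$. By the definition of $A$,

$$A-|\mathbf y^+|\le h|\mathbf c|\Big(1+\log_2^+\frac{\sqrt{\psi(\mathbf y)}}q\Big).$$

Since $\log_2^+z\le\delta z+C_\delta$ for every $\delta>0$, inequality (11) follows from (10). ∎

*Proof of Theorem 3.1.* We have

$$\pi[|\mathbf y^+|]=A\,\pi[1]+\pi\big[\big||\mathbf y^+|-A\big|\big]-2\pi\big[(A-|\mathbf y^+|)^+\big].$$

Here $\pi[1]\ge1-\psi(\mathbf x)-\varepsilon$. Also $A\varepsilon\le C+\mu\varepsilon/(8q)$, because $A\le C\log(1/q)$ and $\varepsilon\le1$. Lemma 3.3 and (11) with $\eta=\mu/8$ therefore give

$$V^{\mathbf L}(\mathbf x)\le\langle\mathbf x\rangle+(1-\psi(\mathbf x))\Big(\frac\mu q-A\Big)+C-\frac\mu{8q}\varepsilon-\pi\big[\big||\mathbf y^+|-A\big|\big]. \tag{13}$$

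This is the upper bound in (8).

Now let $\mathbf a$ be a minimizer in (2). Then $q|\mathbf a|^2\le C$, and in the second case of (7) we have $\mathbf x\ge\mathbf a$ and $\psi(\mathbf x)\le q^2$. By Lemma 3.2, $\mathbf L^{\mathbf a}$ achieves the lower bound in (8). Finally, (8) and (13) imply (9). ∎

**Remark 3.6.** For $\mathcal S=[0,\infty)^n$, the ruin concept of [6], $\psi$ lies between the maximum and the sum of the individual ruin probabilities. By (4), $A(q)=\sum_i(2/R_i)\log(1/q)+O(1)$, whatever the dependence between the branches.

## 4. Simultaneous ruin and the single reserve

From now on $n\ge2$ and $\mathcal S=\mathbb R^n\setminus(-\infty,0)^n$. Define

$$\Theta_i:=\max_{\boldsymbol\theta\in K}\theta_i,\qquad J_i:=\{j\ne i:\ \theta_j>0\text{ for some }\boldsymbol\theta\in K\text{ with }\theta_i=\Theta_i\}.$$

Let $m_i$ be the dimension of the linear span of the random variables $U_j$, $j\in J_i$, and put

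$$\Theta:=\max_i\Theta_i,\qquad m:=\max\{m_i:\Theta_i=\Theta\}.$$

We call $i$ a *reserve branch* if $\Theta_i=\Theta$ and $m_i=m$.

**Theorem 4.1.** *Assume (A1) and (A2), and consider simultaneous ruin. Then*

$$A(q)=\frac2\Theta\log\frac1q-\frac m{2\Theta}\log\log\frac1q+O(1). \tag{14}$$

*Let $\mathbf x$ satisfy (7). For each reserve branch $i$, the strategy $\mathbf L^{\mathbf a}$ with $\mathbf a=A(q)\mathbf e_i$ has loss at most $C$. Conversely, every admissible $\mathbf L$ satisfies*

$$\pi^{\mathbf L}\Big[\min_i|\mathbf y-A(q)\mathbf e_i|\Big]\le C(1+\Delta^{\mathbf L}). \tag{15}$$

*If $\mathcal N$ is the set of states in which some largest coordinate does not belong to a reserve branch, then also $\pi^{\mathbf L}[\mathbb 1_{\mathcal N}]\,\log(1+A(q))\le C(1+\Delta^{\mathbf L})$.*

Thus a strategy with bounded loss holds a reserve that diverges as $q\downarrow0$, while the average capital outside its richest branch stays bounded.

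We first find the order of $\psi$ on the axes. The exponential rate of such probabilities is due to Collamore [9]. Sharp asymptotics are known under regularity assumptions [8] and for the degenerate model [4]. We include a proof, because we need boundary directions and possibly singular claim laws.

**Lemma 4.2.** *For all $i$ and $u\ge0$ we have $C^{-1}\le(1+u)^{m_i/2}e^{\Theta_iu}\,\psi(u\mathbf e_i)\le C$.*

*Proof.* We use a weak form of Stone's local limit theorem [16]. Let $\mathbf W_k$ be a random walk in a $d$-dimensional Euclidean space, with step mean $\mathbf v$ and finite non-singular covariance. Then there is $\rho>0$ such that, for every $B$ and all large $k$,

$$\sup_{\mathbf z}\mathbb P(\|\mathbf W_k-\mathbf z\|\le\rho)\le Ck^{-d/2},\qquad\inf_{\|\mathbf z-k\mathbf v\|\le B\sqrt k}\mathbb P(\|\mathbf W_k-\mathbf z\|\le\rho)\ge C_B^{-1}k^{-d/2}. \tag{16}$$

No non-lattice condition is needed. Indeed, let $f$ be a Schwartz function whose Fourier transform is supported in a small enough ball around zero. By Fourier inversion, $k^{d/2}\mathbb Ef(\mathbf W_k-\mathbf z)-\varphi((\mathbf z-k\mathbf v)/\sqrt k)\int f\to0$ uniformly in $\mathbf z$, where $\varphi$ is the limiting normal density. Apply this to a nonzero $f\ge0$ for the first bound, and to $(1-\|\cdot\|^2/\rho^2)f$ with large $\rho$ for the second.

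*Change of measure.* Write $J=J_i$. By convexity there is $\boldsymbol\theta\in K$ with $\theta_i=\Theta_i$ and support exactly $J\cup\{i\}$. By Lemma 2.3(i), $\kappa(\boldsymbol\theta)=0$, and $\mathbf v:=\nabla\kappa(\boldsymbol\theta)$ satisfies $\mathbf v\ge\mathbf 0$, $v_i>0$ and $v_j=0$ for $j\in J$.

Let $\mathbf W_k$ be the process $\boldsymbol\xi$ sampled at the epochs of an independent Poisson process of rate one. Under $\mathbb P^{\boldsymbol\theta}$ its steps have all moments, mean $\mathbf v$, and covariance $\Gamma=\lambda\mathbb E[\mathbf U\mathbf U^{\mathsf T}e^{\boldsymbol\theta\cdot\mathbf U}]+\mathbf v\mathbf v^{\mathsf T}$. With $G:=\sum_{k\ge1}\mathbb P^{\boldsymbol\theta}(\mathbf W_k\in\cdot)$ we have, for Borel sets $F$,

$$\int_0^\infty\mathbb P(\boldsymbol\xi(t)\in F)\,\mathrm dt=\int_Fe^{-\boldsymbol\theta\cdot\mathbf z}\,G(\mathrm d\mathbf z). \tag{17}$$

Let $J^0:=\{j\notin J:v_j=0\}$ and $H:=\{i\}\cup J\cup J^0$. For $\mathbf w$ supported on $H$ we have $\mathbf w\cdot\mathbf v=w_iv_i$, and so

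$$\mathbf w^{\mathsf T}\Gamma\mathbf w=0\iff w_i=0\text{ and }\mathbf w\cdot\mathbf U=0\text{ a.s.} \tag{18}$$

In particular, the block of $\Gamma$ indexed by $J\cup\{i\}$ has rank $m_i+1$.

*Upper bound.* Let $F$ be a set that restricts $z_i$ to $[u,u+1]$, restricts each $z_j$ with $j\in J$ to some unit interval, and leaves the other coordinates free. If $\mathbf W_k\in F$, then one of the two halves of the walk deviates from its mean by at least $(|u-kv_i|-1)/2$ in coordinate $i$. Apply Markov's inequality of order $2n+2$ to that half and (16) to the other. This gives

$$\mathbb P^{\boldsymbol\theta}(\mathbf W_k\in F)\le Ck^{-(m_i+1)/2}\big(1+|u-kv_i|/\sqrt k\big)^{-2n-2}.$$

The terms with $u/2\le kv_i\le2u$ sum to $O((1+u)^{-m_i/2})$, and the others to $O((1+u)^{-n})$. Hence $G(F)\le C(1+u)^{-m_i/2}$.

Cover $\{\mathbf z\ge u\mathbf e_i\}$ by such sets, with levels $u,u+1,\dots$ in coordinate $i$. Since $\boldsymbol\theta$ is positive on $J\cup\{i\}$, (17) yields

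$$\int_0^\infty\mathbb P(\boldsymbol\xi(t)\ge u\mathbf e_i)\,\mathrm dt\le C(1+u)^{-m_i/2}e^{-\Theta_iu}.$$

By the strong Markov property at ruin, the left side is at least $\psi(u\mathbf e_i)\int_0^\infty\mathbb P(\boldsymbol\xi(t)\ge\mathbf 0)\,\mathrm dt$. The last integral is positive by (A1).

*Lower bound.* The $H$-coordinates of the walk lie in the range $\mathcal E\subset\mathbb R^H$ of the corresponding block of $\Gamma$. This space contains their mean $v_i\mathbf e_i$, by (18). Put $d:=\dim\mathcal E$. The subspace

$$\mathcal E_0:=\{\mathbf z\in\mathcal E:z_j=0\text{ for }j\in J\cup\{i\}\}$$

has dimension $d-m_i-1$.

We claim that some vector in $\mathcal E_0$ is strictly positive on $J^0$. Otherwise, by separation, a nonzero vector with non-negative entries, supported on $J^0$, is orthogonal to $\mathcal E_0$. Adding suitable entries on $J\cup\{i\}$ turns it into a vector $\mathbf w$ orthogonal to $\mathcal E$. By (18), $w_i=0$, $\mathbf w\cdot\mathbf v=0$ and $\mathbf w\cdot\mathbf U=0$. As $\mathbf v=\lambda\mathbb E[\mathbf Ue^{\boldsymbol\theta\cdot\mathbf U}]-\mathbf c$, also $\mathbf w\cdot\mathbf c=0$. For small $\delta>0$ the point $\boldsymbol\theta+\delta\mathbf w$ thus lies in $K$, has $i$-th coordinate $\Theta_i$, and has a positive coordinate in $J^0$. This contradicts the definition of $J$.

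Let $u$ be large. By the claim, the set $\{\mathbf z\in\mathcal E_0:\mathbf z\ge\mathbf 0,\ \|\mathbf z\|\le\sqrt u\}$ contains at least $C^{-1}u^{(d-m_i-1)/2}$ points at mutual distance greater than $2\rho$. Apply (16) in $\mathcal E$ at the points $u\mathbf e_i+\mathbf z$, for all $k$ with $|k-u/v_i|\le\sqrt u$. The coordinates outside $H$ have positive drift, so at such times they are negative with probability $O(u^{-n-1})$. Hence $G(F_u)\ge C^{-1}u^{-m_i/2}$ for

$$F_u:=\{\mathbf z\ge u\mathbf e_i-\rho\mathbf 1:\ z_i\le u+\rho,\ z_j\le\rho\text{ for }j\in J\}.$$

By (17), the expected time that $\boldsymbol\xi$ spends in $F_u$ under $\mathbb P$ is at least $C^{-1}u^{-m_i/2}e^{-\Theta_iu}$. Given that $F_u$ is hit, this expected time is at most $\mathbb E\Lambda_{2\rho+1}$. So the hitting probability has a lower bound of the same form. After a hit, $\boldsymbol\xi$ rises by at least $(\rho+1)\mathbf 1$ with a fixed positive probability, and this causes ruin. Bounded $u$ are covered by monotonicity. ∎

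Set $\Psi(u):=(1+u)^{-m/2}e^{-\Theta u}$. Moving capital away from an axis increases the ruin probability exponentially.

**Lemma 4.3.** *There is $\gamma>0$ with the following property. Let $\mathbf y\ge\mathbf 0$ have largest coordinate $y_i$. Put $\chi:=0$ if $i$ is a reserve branch, and $\chi:=1$ otherwise. Then*

$$\psi(\mathbf y)\ge C^{-1}\,\Psi(|\mathbf y|)\,e^{\gamma(|\mathbf y|-y_i)}\,(1+|\mathbf y|)^{\chi/2}.$$

*Proof.* No $\boldsymbol\theta\in K$ has two distinct coordinates $j,l$ with $\theta_j=\theta_l=\Theta$. Indeed, Lemma 2.3(i) would give $\partial_l\kappa(\boldsymbol\theta)=0$ for $\mathbf a=\mathbf e_j$, but $\partial_l\kappa(\boldsymbol\theta)>0$ for $\mathbf a=\mathbf e_l$. By compactness there is $\gamma>0$ such that

$$I(\mathbf z)\le(\Theta-2\gamma)|\mathbf z|\qquad\text{whenever }\mathbf z\ge\mathbf 0\text{ and }\max_jz_j\le\tfrac n{n+1}|\mathbf z|.$$

Let $s:=|\mathbf y|-y_i$, $u:=y_i-s/n$ and $\mathbf z:=\mathbf y-u\mathbf e_i$. Then $|\mathbf y|/n^2\le u\le|\mathbf y|$, $|\mathbf z|=(1+1/n)s$ and $\max_jz_j\le s$. On $\{\boldsymbol\xi(t)\ge\mathbf z\}$, the process started at $\mathbf y$ lies below $u\mathbf e_i$ at time $t$. Lemma 2.3(ii) with $\delta=\gamma$ and Lemma 4.2 therefore give

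$$\psi(\mathbf y)\ge C^{-1}e^{-(\Theta-\gamma)|\mathbf z|}\psi(u\mathbf e_i)\ge C^{-1}e^{\gamma s}e^{-\Theta|\mathbf y|}\cdot(1+u)^{-m_i/2}e^{(\Theta-\Theta_i)u}.$$

The factor after the dot is at least $C^{-1}(1+|\mathbf y|)^{(\chi-m)/2}$, both when $\Theta_i=\Theta$ and when $\Theta_i<\Theta$. ∎

*Proof of Theorem 4.1.* Lemma 4.3, applied to a minimizer in (2), gives $\Psi(A)\le Cq^2$. If $i$ is a reserve branch and $0\le u<A$, then $q^2<\psi(u\mathbf e_i)\le C\Psi(u)$. As $\Psi$ is continuous and $\Psi(0)=1$, we conclude that

$$C^{-1}q^2\le\Psi(A)\le Cq^2.$$

Taking logarithms gives (14). Moreover $\psi(A\mathbf e_i)\le Cq^2$, so Lemma 3.2 and (8) bound the loss of $\mathbf L^{A\mathbf e_i}$.

Now let $\mathbf y\in\mathcal S$, and put $s:=|\mathbf y^+|-\max_jy_j$. Apply Lemma 4.3 to $\mathbf y^+$. Since $\psi(\mathbf y)\ge\psi(\mathbf y^+)$, and since $\log\Psi(u)$ and $\log(1+u)$ are Lipschitz in $u\ge0$,

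$$\gamma s+\tfrac12\mathbb 1_{\mathcal N}(\mathbf y)\log(1+A)\le C+C\big||\mathbf y^+|-A\big|+\log\frac{\psi(\mathbf y)}{q^2}.$$

The last term is at most $2\sqrt{\psi(\mathbf y)}/q$. By (9) and (10), the left side has $\pi$-integral at most $C(1+\Delta^{\mathbf L})$. This proves the assertion on $\mathcal N$. It also proves (15), because

$$\min_i|\mathbf y-A\mathbf e_i|\le\big||\mathbf y^+|-A\big|+2s+|\mathbf y^-|$$

and $\pi[|\mathbf y^-|]\le C$ by (6). ∎

## 5. Bang strategies

Extending the definition in [17], we call $\mathbf L$ a *bang strategy* if every branch $j$ but one pays the maximal amount $L_j(t)=\sup_{s<t}X_j(s)^+$ for $t>0$. The remaining branch may follow any admissible rule. Let $V^{\rm bang}$ be the supremum of $V^{\mathbf L}$ over this class, and let $R:=\max_iR_i\le\Theta$.

**Corollary 5.1.** *Assume (A1) and (A2), and consider simultaneous ruin. If $x_i\ge\ell:=(2/R)\log(1/q)$ for all $i$, then*

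$$V(\mathbf x)-V^{\rm bang}(\mathbf x)=\Big(\frac2R-\frac2\Theta\Big)\log\frac1q+\frac m{2\Theta}\log\log\frac1q+O(1).$$

*This difference stays bounded as $q\downarrow0$ if and only if $m=0$.*

*Proof.* By (4), $A\le\ell$ and $\psi(\mathbf x)\le q^2$. In view of (8) and (14), it suffices to show $V^{\rm bang}(\mathbf x)=\langle\mathbf x\rangle+\mu/q-\ell+O(1)$.

*Upper bound.* Consider a bang strategy whose unrestricted branch is $i$. Use primes for the quantities belonging to the solvency set $\{y_i\ge0\}$. Then $\tau'\le\tau$, and $A'\ge\ell-C$ by (4). Just after $\tau'$ all branches are non-positive, so simultaneous ruin follows within a fixed time with a fixed positive probability. Hence

$$\varepsilon'\le\mathbb Ee^{-q\tau'}\le C\,\mathbb Ee^{-q\tau}\le C(\varepsilon+q^2).$$

Apply (11) to the primed quantities and use $A'\le C_\eta+\eta/q$. For small enough $\eta$ this gives

$$\pi[|\mathbf y^+|]\ge\pi'[|\mathbf y^+|]\ge A'\big(1-\mathbb Ee^{-q\tau'}\big)-C_\eta-\frac{\eta\varepsilon'}q\ge\ell-C-\frac\mu{2q}\varepsilon.$$

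Lemma 3.3 now gives the upper bound.

*Lower bound.* Choose $i$ with $R_i=R$. Let this branch follow the one-dimensional strategy of Lemma 3.2 with level $\ell$, and let the others pay maximally. Before its own ruin time $\tau'$, branch $i$ earns at least $x_i+\mu_i/q-\ell-C$. Each reset to $\ell$ is followed by ruin before the next reset with probability at most $q^2$. Thus $\mathbb Ee^{-q\tau'}\le q^2\sum_{k\ge0}e^{-qk}\le Cq$.

For $j\ne i$ and $t>0$ we have $L_j(t)\ge X_j(t)$, and $L_j$ grows at rate at most $c_j$. So branch $j$ earns at least $x_j+\mu_j/q-(c_j/q)\mathbb Ee^{-q\tau'}$ before $\tau'$. Summing over the branches gives the lower bound.

Finally, if $m=0$, then $J_i=\emptyset$ for a reserve branch $i$, and so $\Theta=R_i=R$. This proves the last assertion. ∎

## 6. Examples

**Example 6.1 (independent identical branches).** Let the branches be independent, each with claim rate one, standard exponential claims and premium rate $c>1$. Then $\kappa(\boldsymbol\theta)=\sum_j\kappa_0(\theta_j)$, where $\kappa_0(\theta)=\theta/(1-\theta)-c\theta$ for $\theta<1$. The function $\kappa_0$ attains its minimum $-(\sqrt c-1)^2$ at a positive point. Hence $m=n-1$, and $\Theta$ is the root in $(0,1)$ of

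$$\kappa_0(\Theta)=(n-1)(\sqrt c-1)^2.$$

As $c\downarrow1$, the ratio $\Theta/R$ tends to $(1+\sqrt n)/2$. By Theorem 4.1, strategies with bounded loss hold very unequal capital in the branches, although the model is symmetric. By Corollary 5.1, bang strategies have unbounded loss.

**Example 6.2 (the degenerate model).** Let $\mathbf U=(b_1,b_2)U$ satisfy (A1) and (A2), with $p_i:=c_i/b_i$ and $p_1\ge p_2$. Put $k(s):=\lambda(\mathbb Ee^{sU}-1)$, and let $r_i>0$ solve $k(r_i)=p_ir_i$. In the variables $s_i=b_i\theta_i\ge0$, the set $K$ is given by $k(s_1+s_2)\le p_1s_1+p_2s_2$. Maximizing each coordinate gives $\Theta_1=r_1/b_1$, $m_1=0$ and

$$(\Theta_2,m_2)=\begin{cases}(r_2/b_2,\ 0),&k'(r_2)\ge p_1,\\[4pt]\Big(\dfrac{\max_s(p_1s-k(s))}{b_2(p_1-p_2)},\ 1\Big),&k'(r_2)<p_1.\end{cases}$$

Since $s_1+s_2\le r_1$ on $K$, branch one is a reserve branch whenever $b_1\le b_2$. This agrees with [17].

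**Example 6.3 (heavy tails).** Condition (A2) cannot be dropped from (15), even if the claims have all moments. Take two independent branches with claim rate one, claim tail $e^{-\sqrt u}$ and premium rate $c>2$. By the subexponential ruin asymptotics [2], each has ruin probability $e^{-(1+o(1))\sqrt u}$ from capital $u$. Writing $l:=\log(1/q)$, independence gives $\psi(a,a)\le q^2$ for some $a=(1+o(1))l^2$.

Start from $\mathbf x=(2a,2a)$, which satisfies (7), and let $\mathbf L$ have loss at most one. Lemmas 3.2 and 3.3 give

$$\frac\mu{2q}\varepsilon+\pi[|\mathbf y^+|]\le(2+o(1))\,l^2.$$

Hence $\mathbb Ee^{-q\tau}=O(ql^2)$ and $\pi[1]\to1$. Also, the states with $\max_jy_j>3l^2$ have $\pi$-mass at most $2/3+o(1)$.

From any state in $F:=\{\min_jy_j\le l,\ \max_jy_j\le3l^2\}$, one large claim in each branch causes ruin within unit time with probability at least $q^{\sqrt3+o(1)}$. Therefore

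$$q^{\sqrt3+o(1)}\,\pi[\mathbb 1_F]\le q\,\mathbb E\int_0^\tau e^{-qt}\,\mathbb 1\{\tau\le t+1\}\,\mathrm dt\le qe^q\,\mathbb Ee^{-q\tau}=O(q^2l^2),$$

so $\pi[\mathbb 1_F]\to0$. The states in which *both* branches hold more than $\log(1/q)$ thus have mass at least $1/3-o(1)$, and (15) fails.

**Remark 6.4.** Our results do not identify the bounded term in (8) or an exactly optimal strategy for a fixed discount rate. In particular, they answer the optimality questions raised in [17] only up to a bounded loss, and only under (A1), (A2) and the stated conditions on the initial capital.
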